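\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}

\title{Two Path Lengths: Minimax Static and Dynamic Regret\\ When the Minimizers Move Slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic regret is usually bounded through either the path length $V$ of a comparison sequence or the path length $V^*$ of the minimizers of the losses. We determine the minimax regret as a function of both. For strongly convex Lipschitz losses in $\bbR^n$, with full information and $V^*\le T$, it is
\[
\min\{1+V^*,\ \log(2+nV^*),\ \log 2T\}+\min\{V^*,\ n^{1/4}\sqrt{VV^*},\ T^{1/3}V^{2/3}\},
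\]
up to constants and a factor $\log^{1/4}(n+1)$ on the term $n^{1/4}\sqrt{VV^*}$. In fixed dimension, the horizon in the bound $\max\{O(\log T),O(\sqrt{TV})\}$ of Yuan and Lamperski can therefore be replaced by $V^*$. After this replacement the square root is optimal, even for constrained least squares. If the losses are smooth and their gradients vanish at the minimizers, the square root improves to $(V^*)^{1/3}V^{2/3}$, which is also optimal. Deterministic methods that see one gradient per round must pay $\sqrt n$ in place of $n^{1/4}$.
\end{abstract}

\section{Introduction}

Online learning is used for prediction, regression and tracking when data arrive in a stream and the best parameter may change along the way. At time $t=1,\dots,T$ the learner picks $\theta_t$ from a convex set $\cS\subset\bbR^n$. A convex loss $f_t$ is then revealed, and the learner pays $f_t(\theta_t)$.

The \emph{dynamic regret} \cite{zinkevich} against a sequence $z_1,\dots,z_T\in\cS$ of path length at most $V$ is
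\[
\cR_d=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big),\qquad \sum_{t=2}^T\|z_t-z_{t-1}\|\le V .
\]
\emph{Static regret} is the case $V=0$. Its optimal order for strongly convex losses is $\log T$ \cite{hak,abrt}. For convex losses, the optimal dynamic regret has order $\sqrt{T(1+V)}$ \cite{ader}. Yuan and Lamperski \cite{yl} analyzed a forgetting factor $\gamma$ for exp-concave and strongly convex losses. In terms of $\lambda=1/(1-\gamma)\ge2$, they proved
\begin{equation}\label{eq:yl}
\cR_d=O\big(\log\lambda+\lambda V+T/\lambda\big),
\end{equation}
which gives $\max\{O(\log T),O(\sqrt{TV})\}$ after tuning. Baby and Wang \cite{bw21,bw22} later showed that the optimal path term is $T^{1/3}V^{2/3}$, up to logarithms. The dimension has since been removed from this term for strongly convex losses \cite{switch,interval}, and its role has been determined for exp-concave losses \cite{li}.

A second line of work \cite{mokhtari,yang} compares with the minimizers $\theta_t^*$ of the losses. The resulting regret $\cR_d^*$ is controlled by a bound $V^*$ on their path length:
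\[
\sum_{t=2}^T\|\theta_t^*-\theta_{t-1}^*\|\le V^* .
\]
The \emph{greedy rule} $\theta_t=\theta_{t-1}^*$ already has $\cR_d\le\cR_d^*=O(1+V^*)$. It is observed in \cite{yl} that neither type of guarantee implies the other. An experts algorithm attains the smaller of the two. We ask how much more is possible when the minimizers move slowly and the comparison sequence moves more slowly still.

Other data-dependent bounds do not answer this question. Gradient-variation and small-loss bounds for smooth losses \cite{sword}, and temporal-variability bounds \cite{co}, can be large when the minimizers do not move at all. The closest result is Sakaue's horizon-free small-loss bound for nonsmooth convex losses \cite{sakaue}, which concerns a fixed comparator. The optimal $O(\sqrt n)$ bound for the cutting-plane game \cite{gupta} also has a fixed target. Our potential function comes from Sellke's functional Steiner point \cite{sellke}, which chases convex functions with competitive ratio $O(\min\{n,\sqrt{n\log T}\})$. No chasing algorithm has a horizon-free ratio of $o(n)$ \cite{christianson}, so we bound the learner's loss without bounding its movement.

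To state the results, define
\begin{align*}
\Gamma(\nu)&=\min\{1+V^*,\ \log(2+nV^*),\ \log 2T\}+\min\{V^*,\ \sqrt{\nu VV^*},\ T^{1/3}V^{2/3}\},\\
\Gamma^\circ&=\log(2+V^*)+\min\{V^*,\ (V^*)^{1/3}V^{2/3}\},\qquad\qquad \kappa=\sqrt n+\sqrt{2n\log(n+1)} .
\end{align*}
We prove the following.
\begin{enumerate}
\item For convex Lipschitz losses, regret $O(\sqrt{\kappa(1+V)(1+V^*)})$ is attainable at every horizon. For strongly convex losses, \eqref{eq:yl} is attainable with $\kappa(1+V^*)$ in place of $T$.
\item For strongly convex losses, one algorithm has regret $O(\Gamma(\kappa))$ without knowing $T$, $V$ or $V^*$, and every algorithm has worst-case regret $\Omega(\Gamma(\sqrt n))$. For example, if $n=V=1$ and $V^*=T^{1/3}$, both earlier guarantees have order at least $T^{1/3}$, while the minimax regret has order $T^{1/6}$.
\item For smooth, strongly convex losses whose gradients vanish at their minimizers, the minimax regret is $\Theta(\Gamma^\circ)$ in every dimension. This class includes the least-squares losses for which \cite{yl} bounds $\cR_d^*$.
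\item For deterministic algorithms with one gradient per round, the lower bound rises from $n^{1/4}\sqrt{VV^*}$ to $\sqrt{nVV^*}$. As a consequence, smoothness is necessary in the gradient descent trade-off of \cite{yl}.
\end{enumerate}
The algorithms serve to establish minimax rates. We make no claim that they are efficient.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, $|\cdot|$ for the volume of a subset of $\bbR^n$, and $e_i$ for the standard basis vectors. Logarithms are natural. Constants $C,C_0,C_1$ depend only on the parameters $D,G,\ell,\alpha,u$ introduced below, and never on $n,T,V,V^*$.

\section{Trimmed Steiner Point Algorithm}

Throughout, $\cS\subset DB$ is nonempty, compact and convex, and $D\ge1$. Each $f_t$ has at every $x\in\cS$ a subgradient $\nabla f_t(x)$ of norm at most $G$. Except in Proposition~\ref{prop:grad}, the learner sees $f_t$ and a minimizer $\theta_t^*\in\cS$ after playing.

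Fix any $\theta_0^*\in\cS$, and put $h_t=f_t-f_t(\theta_t^*)\ge0$ and $\delta_t=\|\theta_t^*-\theta_{t-1}^*\|$. Then
\begin{equation}\label{eq:greedy}
h_t(\theta_{t-1}^*)\le G\delta_t,\qquad \sum_{t=1}^T\delta_t\le 2D+V^* .
\end{equation}
In particular, the greedy rule has regret at most $G(2D+V^*)$.

The plan is to find points $x_t$ whose total $h_t$-loss exceeds that of the comparison sequence by a factor $1/(1-\epsilon)$ and a path term. Moving an $\epsilon$ fraction of the way toward $\theta_{t-1}^*$ then cancels the factor, at a cost of order $\epsilon V^*$.

For $\lambda>0$ and a continuous function $W:\cS\to\bbR$, let
\[
\phi_W(v)=\min_{y\in\cS}\{W(y)-v^\top y\},\qquad \Psi(W)=\frac1{|\lambda B|}\int_{\lambda B}\phi_W(v)\,dv .
\]
The next lemma gives one point whose loss is covered by the increase of $\Psi$, whichever loss arrives.

\begin{lemma}\label{lem:center}
Let $\epsilon=\kappa G/\lambda<1$ and $h_{g,b}(y)=\max\{0,g^\top y+b\}$. For every continuous $W:\cS\to\bbR$ there is an $x\in\cS$ such that
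\begin{equation}\label{eq:center}
(1-\epsilon)\,h_{g,b}(x)\le\Psi(W+h_{g,b})-\Psi(W)\qquad\text{for all }\|g\|\le G,\ b\in\bbR .
\end{equation}
\end{lemma}

The proof is in the appendix. The functional Steiner point \cite{sellke} averages the minimizer in $\phi_W(v)$ over the whole ball. As in the centerpoint theorem, we use Helly's theorem to reduce to $n+1$ losses. We then trim the ball to the part that stays inside it under each of their $n+1$ gradient shifts, and average over that part.

\begin{algorithm}[ht]
\caption{Trimmed Steiner Point}\label{alg:steiner}
\begin{algorithmic}
\STATE Given $\lambda>0$ and $c\in\cS$, set $\epsilon=\kappa G/\lambda$. If $\epsilon\ge1$, use the greedy rule instead.
\STATE Let $W_0(y)=\lambda\|y-c\|$.
\FOR{$t=1,2,\dots$}
\STATE Let $x_t$ be the point of least norm in $\cS$ that satisfies \eqref{eq:center} for $W=W_{t-1}$.
\STATE Play $\theta_t=(1-\epsilon)x_t+\epsilon\theta_{t-1}^*$.
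\STATE Set $W_t(y)=\min_{y'\in\cS}\{W_{t-1}(y')+h_t(y')+\lambda\|y-y'\|\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
For every horizon and every comparison sequence, Algorithm~\ref{alg:steiner} satisfies
\[
\cR_d\le\lambda\big(\|z_1-c\|+V\big)+\frac{\kappa G^2}{\lambda}(2D+V^*).
\]
\end{theorem}

\begin{proof}
If $\epsilon\ge1$, this follows from \eqref{eq:greedy}. Suppose that $\epsilon<1$.

For $v\in\lambda B$ we have $\lambda\|y-y'\|\ge v^\top(y-y')$, with equality at $y=y'$. Hence $\Psi(W_t)=\Psi(W_{t-1}+h_t)$. For the same reason $\phi_{W_0}(v)=-v^\top c$ on $\lambda B$, so $\Psi(W_0)=0$.

Take $g=\nabla f_t(x_t)$ and $b=h_t(x_t)-g^\top x_t$. Then $h_t\ge h_{g,b}$, with equality at $x_t$. Since $\Psi$ is monotone, \eqref{eq:center} gives
\[
(1-\epsilon)h_t(x_t)\le\Psi(W_t)-\Psi(W_{t-1}).
\]
Averaging $\phi_{W_T}(v)\le W_T(z_T)-v^\top z_T$ over the ball gives $\Psi(W_T)\le W_T(z_T)$. With $z_{T+1}=z_T$, we also have $W_t(z_{t+1})\le W_{t-1}(z_t)+h_t(z_t)+\lambda\|z_{t+1}-z_t\|$. Therefore
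\[
(1-\epsilon)\sum_{t=1}^Th_t(x_t)\le\sum_{t=1}^Th_t(z_t)+\lambda\big(\|z_1-c\|+V\big).
\]
Finally, $h_t(\theta_t)\le(1-\epsilon)h_t(x_t)+\epsilon G\delta_t$ by convexity and \eqref{eq:greedy}. Summing over $t$ completes the proof.
\end{proof}

\begin{corollary}
With $\lambda=G\sqrt{\kappa(2D+V^*)/(2D+V)}$, we have $\cR_d\le2G\sqrt{\kappa(2D+V)(2D+V^*)}$.
\end{corollary}

In fixed dimension this contains both classical bounds. It is $O(1+V^*)$ when $V=V^*$, and $O(\sqrt{T(1+V)})$ when $V^*$ takes the trivial value $2DT$.

\section{Restarts for Strongly Convex Problems}

The starting error in Theorem~\ref{thm:convex} costs $O(\lambda)$. This section uses curvature to reduce that cost to $O(\log\lambda)$. We call $f_t$ \emph{$\alpha$-exp-concave} if $e^{-\alpha f_t}$ is concave, and \emph{$\ell$-strongly convex} if
\[
f_t(y)\ge f_t(x)+\nabla f_t(x)^\top(y-x)+\tfrac\ell2\|y-x\|^2\qquad\text{for all }x,y\in\cS .
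\]
One variant of the algorithm also assumes that
\begin{equation}\label{eq:stationary}
\|\nabla f_t(x)\|\le u\|x-\theta_t^*\|\qquad\text{for all }x\in\cS .
\end{equation}
This holds if $f_t$ is $u$-smooth and $\nabla f_t(\theta_t^*)=0$. An example is $\frac12\|y_t-A_t\theta\|^2$ with $\ell I\preceq A_t^\top A_t\preceq uI$, when $\cS$ contains the unconstrained solutions.

We need two standard facts; see \cite[Chapter~3]{cbl} and \cite[Lemmas~3 and~4]{yl}. The appendix proves them in the form stated here.

\begin{lemma}\label{lem:mix}
Let the losses be $\alpha$-exp-concave, and give countably many algorithms weights $w_j>0$ with $\sum_jw_j\le1$. Then there is an algorithm whose total loss exceeds that of algorithm $j$ by at most $\alpha^{-1}\log(1/w_j)$, for every $j$ and every horizon. Moreover, $\ell$-strongly convex losses are $\alpha$-exp-concave with $\alpha=\ell/(4G^2)$.
\end{lemma}

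We measure time by a clock with increments $\tau_t\in[0,1]$. The \emph{unit clock} has $\tau_t=1$, and the \emph{path clock} has $\tau_t=\delta_t/(2D)$. A \emph{block of size $L\ge1$} runs until its increments sum to at least $L$, or until the game ends. For a block $I=\{s,\dots,s'\}$ and an anchor $c\in\cS$, put
\[
P(z)=\|z_s-c\|+\sum_{t=s+1}^{s'}\|z_t-z_{t-1}\| .
\]

\begin{lemma}\label{lem:block}
Let the losses be $\ell$-strongly convex. Use the unit clock, or assume \eqref{eq:stationary} and use the path clock. There is a constant $C_1\ge1$ such that, given $L$ and $c$, some algorithm satisfies
\[
\sum_{t\in I}f_t(\theta_t)\le C_1+F(z),\qquad\text{where } F(z)=\sum_{t\in I}f_t(z_t)+C_1\sqrt L\,P(z),
\]
on a block $I$ of size $L$, simultaneously for all $z\in\cS^I$.
\end{lemma}

For $\lambda=2^j$ with an integer $j\ge0$, run this algorithm on consecutive blocks of sizes $L_i=\min\{4^{i-1},\lambda^2\}$. The first anchor is arbitrary. When a block ends, compute the sequence that minimizes its function $F$, and use the average of that sequence as the next anchor. Growing epochs with averaged restarts are familiar from stochastic optimization \cite{hk}.

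\begin{theorem}\label{thm:restart}
Let the losses be $\ell$-strongly convex. The restart scheme satisfies
\[
\cR_d\le C\big(\log2\lambda+\lambda V+Q\big)
\]
in each of the following cases.
\begin{enumerate}
\item $Q=\kappa(1+V^*)/\lambda$. The first $j$ blocks use the unit clock. Block $j+1$ consists of all remaining rounds and runs Algorithm~\ref{alg:steiner} from its anchor.
\item $Q=T/\lambda^2$. All blocks use the unit clock.
\item $Q=(1+V^*)/\lambda^2$. Condition \eqref{eq:stationary} holds, and all blocks use the path clock.
\end{enumerate}
\end{theorem}

The proofs of Lemma~\ref{lem:block} and Theorem~\ref{thm:restart} are in the appendix. Case~1 is \eqref{eq:yl} with the horizon replaced by $\kappa(1+V^*)$. Case~2 is known up to logarithms \cite{switch,interval}. We include it so that the final bounds have no gap that grows with $T$.

\section{Meta-algorithm}

The best $\lambda$ depends on both path lengths. Following \cite{yl}, we remove this dependence by applying Lemma~\ref{lem:mix} to a geometric grid. In both cases below, the greedy rule is included with weight $1/2$. The tuning is carried out in the appendix.

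\subsection{Exp-concave case}

For $\lambda=2^j$, let $N_j\subset\cS$ be a $1/\lambda$-net of $\cS$ with at most $(1+2D\lambda)^n$ points. Run Algorithm~\ref{alg:steiner} from every $c\in N_j$, and divide the weight $2^{-j-2}$ equally among these copies.

\begin{theorem}\label{thm:exp}
For $\alpha$-exp-concave losses, this algorithm satisfies, for all $T$, $V$ and $V^*$,
\[
\cR_d\le C\min\big\{1+V^*,\ n\log(2+nV^*)+\sqrt{\kappa VV^*}\big\}.
\]
\end{theorem}

\subsection{Strongly convex case}

For $\lambda=2^j$, give weight $2^{-j-4}$ to each applicable case of Theorem~\ref{thm:restart}.

\begin{theorem}\label{thm:upper}
For $\ell$-strongly convex losses, this algorithm satisfies $\cR_d\le C\,\Gamma(\kappa)$ for all $T$, $V$ and $V^*$. Under \eqref{eq:stationary}, it also satisfies $\cR_d\le C\,\Gamma^\circ$.
\end{theorem}

\section{Lower Bounds}

The simplest losses in \cite{yl}, $f_t(\theta)=\frac12\|\theta-y_t\|^2$, are already a worst case, up to the factor $\sqrt\kappa/n^{1/4}=O(\log^{1/4}(n+1))$. In the next theorem $D=\ell=1$ and $G=3$.

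\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $n,T\ge1$, $V\ge0$ and $0\le V^*\le T$. In each case below there is a distribution on sequences $(y_t,z_t)_{t\le T}$ that always respects both path length bounds and under which the stated inequality holds for every randomized algorithm.
\begin{enumerate}
\item For a suitable box $\cS\subset B$, with $\|y_t\|\le2$, we have $\bbE\cR_d\ge c_0\,\Gamma(\sqrt n)$.
\item For $\cS=B$, with $y_t\in\cS$, we have $\bbE\cR_d\ge c_0\,\Gamma^\circ$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. The two cases differ because a small box lets the minimizers move very little while the gradients stay large. The dimension enters because the minimizer moves in at most two coordinates per round, whereas the comparison sequence changes all of its coordinates at once.

Case~1 also holds on $\cS=B$ with nonsmooth losses and $G=6$. Add to each $f_t$ three times the distance to the box. This leaves the minimizers and the comparator's loss unchanged, and it cannot lower the learner's loss. Since strongly convex losses are exp-concave, Case~1 also shows that Theorem~\ref{thm:exp} is the best horizon-free bound in fixed dimension.

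The whole trade-off in Theorem~\ref{thm:convex} is necessary as well.

\begin{corollary}
Fix $n$ and $V^*,\lambda>0$. Suppose that $\bbE\cR_d\le A+\lambda V$ can be guaranteed for all $T$ and $V$ on the instances of Case~1. Then $A=\Omega(\min\{V^*,\sqrt n\,V^*/\lambda\})$.
\end{corollary}

\begin{proof}
Let $K=\min\{V^*,c_0\sqrt n\,V^*/(2\lambda)\}$ and $V=K^2/(\sqrt n\,V^*)$. For large $T$, Theorem~\ref{thm:lower} gives $A+\lambda V\ge c_0K$. On the other hand, $\lambda V\le c_0K/2$.
\end{proof}

Our algorithms use the whole loss function. The last result shows that one gradient is not enough for a deterministic learner.

\begin{proposition}\label{prop:grad}
Let $\cS=B$ and $0<V\le\min\{V^*,T\}$. Consider a deterministic algorithm that observes only $f_t(\theta_t)$ and $\nabla f_t(\theta_t)$. There are $1$-strongly convex losses with $G=3$ and a comparison sequence, respecting both path length bounds, such that
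\[
\cR_d\ge\frac1{40}\Big\lfloor\frac14\min\big\{\sqrt{nVV^*},\ T^{1/3}V^{2/3}\big\}\Big\rfloor .
\]
\end{proposition}

For smooth, strongly convex losses and any $\beta\in(0,1)$, the step size rule of \cite{yl} has static regret $O(T^{1-\beta})$ and $\cR_d^*=O(T^\beta(1+V^*))$, with dimension-free constants. That paper notes that its argument does not give this without smoothness. Taking $V=V^*=1$ and $n\ge T$ above yields $\cR_d^*=\Omega(T^{1/3})$. So for $\beta<1/3$, no deterministic one-gradient method has such a guarantee on nonsmooth losses.

\section{Conclusion}

In fixed dimension, the path length of the minimizers can take the place of the horizon in the bounds of \cite{yl}, and the resulting rate $\log(2+V^*)+\sqrt{VV^*}$ is the optimal horizon-free rate for $V\le V^*$. For strongly convex losses, our bounds match up to constants in three settings: in fixed dimension, for static regret in every dimension, and under \eqref{eq:stationary} in every dimension. In general, a factor $O(\log^{1/4}(n+1))$ remains on one term. We have not removed this factor, matched Proposition~\ref{prop:grad} by an upper bound, or determined the dimension dependence for exp-concave losses.

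\appendix
\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:center}:}
For each pair $(g,b)$, inequality \eqref{eq:center} defines a compact convex subset of $\cS$. By Helly's theorem, it suffices to satisfy any $n+1$ of these inequalities at once. Fix pairs $(g_i,b_i)$ for $i=1,\dots,n+1$, and let
\[
\cE=\{w\in\bbR^n:\ \|w+g_i\|\le\lambda\text{ for all }i\}.
\]

We first show that $|\cE|\ge(1-\epsilon)|\lambda B|$. For a unit vector $\omega$, put $s(\omega)=\max_ig_i^\top\omega$ and $\rho(\omega)=\lambda-G^2/\lambda-s(\omega)$. Since $\lambda>\kappa G>2G$, we have $\rho(\omega)>0$. If $0\le r\le\rho(\omega)$, then $-G\le r+g_i^\top\omega\le\lambda-G^2/\lambda$, and hence
\[
\|r\omega+g_i\|^2\le(r+g_i^\top\omega)^2+G^2\le\lambda^2 .
\]
Thus $r\omega\in\cE$. With $\omega$ uniform on the sphere, polar coordinates and Bernoulli's inequality give
\[
\frac{|\cE|}{|\lambda B|}\ge\bbE\Big(\frac{\rho(\omega)}\lambda\Big)^n\ge1-\frac{nG^2}{\lambda^2}-\frac n\lambda\,\bbE s(\omega).
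\]
The moment bounds $\bbE\omega_1^{2k}\le(2k-1)!!/n^k$ imply $\bbE e^{\zeta g_i^\top\omega}\le e^{\zeta^2G^2/(2n)}$ for all $\zeta$. The maximal inequality for subgaussian variables then gives $\bbE s(\omega)\le G\sqrt{2\log(n+1)/n}$. Also $nG^2/\lambda^2\le\sqrt nG/\lambda$, because $\lambda\ge\sqrt nG$. So the volume ratio is at least $1-\kappa G/\lambda$, as claimed.

The function $\phi_W$ is finite and concave on $\bbR^n$, so it is differentiable almost everywhere. At a point $w$ of differentiability, the minimum defining $\phi_W(w)$ is attained only at $Z(w)=-\nabla\phi_W(w)\in\cS$. Let $h=h_{g,b}$. The inequalities $h\ge0$ and $h(y)\ge g^\top y+b$ give
\[
\phi_{W+h}(w+g)\ge\max\{\phi_W(w+g),\ \phi_W(w)+b\}.
\]
Using $Z(w)$ as a candidate minimizer gives $\phi_W(w+g)\le\phi_W(w)-g^\top Z(w)$. Together these yield
\begin{equation}\label{eq:shift}
\phi_{W+h}(w+g)-\phi_W(w+g)\ge h(Z(w)).
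\end{equation}

Let $x=|\cE|^{-1}\int_\cE Z(w)\,dw$, which lies in $\cS$. For each $i$ we have $\cE+g_i\subset\lambda B$, and $\phi_{W+h}-\phi_W$ is nonnegative everywhere. By \eqref{eq:shift} and Jensen's inequality,
\[
\Psi(W+h_{g_i,b_i})-\Psi(W)\ge\frac1{|\lambda B|}\int_\cE h_{g_i,b_i}(Z(w))\,dw\ge(1-\epsilon)\,h_{g_i,b_i}(x).
\]
Thus $x$ satisfies all $n+1$ inequalities.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:mix}:}
Let $\theta_t^j$ be the play of algorithm $j$. Play the average of these points under probabilities $w_{j,t}$ proportional to $w_j\exp(-\alpha\sum_{s<t}f_s(\theta_s^j))$. Concavity gives $e^{-\alpha f_t(\theta_t)}\ge\sum_jw_{j,t}e^{-\alpha f_t(\theta_t^j)}$. The product of the right sides over $t$ telescopes, and it is at least $w_j\exp(-\alpha\sum_tf_t(\theta_t^j))$ for each $j$. This proves the first claim.

For the second claim, adding the strong convexity inequalities at $x$ and $y$ gives $\|y-x\|\le2G/\ell$. So $r=\alpha\nabla f_t(x)^\top(y-x)$ satisfies $|r|\le1/2$, and
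\[
\alpha\big(f_t(y)-f_t(x)\big)\ge r+2r^2\ge-\log(1-r).
\]
Hence $e^{-\alpha f_t(y)}\le e^{-\alpha f_t(x)}(1-r)$. The right side is affine in $y$, and equality holds at $y=x$. Since $x$ is arbitrary, $e^{-\alpha f_t}$ is concave.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:block}:}
All sums are over $t\in I$. Note that $\sum\tau_t\le L+1\le2L$. For $R>0$, run projected gradient descent on $\cS\cap(c+RB)$, starting at $c$, with step size $\eta=R/\sqrt L$. Denote its iterates by $x_t$, and put $g_t=\nabla f_t(x_t)$.

Suppose that $P(z)\le R$. Then every $z_t$ lies in this set, so
\[
2\eta\, g_t^\top(x_t-z_t)\le\|x_t-z_t\|^2-\|x_{t+1}-z_t\|^2+\eta^2\|g_t\|^2 .
\]
Moreover, $\|x_{t+1}-z_{t+1}\|^2-\|x_{t+1}-z_t\|^2\le4R\|z_{t+1}-z_t\|$ and $\|c-z_s\|^2\le R\|c-z_s\|$. Summing gives
\begin{equation}\label{eq:ogd}
\sum\big(h_t(x_t)-h_t(z_t)\big)\le2R\sqrt L+\frac\eta2\sum\|g_t\|^2 .
\end{equation}
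With the unit clock, play $x_t$. The regret is at most $(2+G^2)R\sqrt L$.

With the path clock, \eqref{eq:stationary} and strong convexity give $\|g_t\|^2\le(2u^2/\ell)h_t(x_t)$. Put $p=\min\{1,\eta u^2/\ell\}$. Then
\[
(1-p)\sum h_t(x_t)\le\sum h_t(z_t)+2R\sqrt L .
\]
This follows from \eqref{eq:ogd} if $p<1$, and it is trivial if $p=1$. Play $(1-p)x_t+p\theta_{t-1}^*$. Since $\sum\delta_t\le4DL$, the regret is at most $(2+4DGu^2/\ell)R\sqrt L$.

In both cases, the regret is at most $C_0R\sqrt L$ whenever $P(z)\le R$, where $C_0\ge2$. Apply Lemma~\ref{lem:mix} to the radii $R=2^i/\sqrt L$, $i\ge0$, with weights $2^{-i-1}$. The least $i$ with $P(z)\le R$ satisfies $2^i\le1+2\sqrt LP(z)$. The combined regret is at most
\[
C_02^i+\alpha^{-1}(i+1)\log2\le(C_0+1/\alpha)2^i .
\]
So we may take $C_1=2(C_0+1/\alpha)$.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:restart}:}
Let the blocks be $I_1,\dots,I_M$, with anchors $c_i$ and functions $P_i,F_i$. Let $V_i$ be the length of the path $z$ from the first round of $I_i$ to the first round of $I_{i+1}$, or to round $T$ if $i=M$. Thus $\sum_iV_i\le V$.

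For $i<M$, let $\bar z_i$ be the average of $z_t$ over $I_i$, and put $r_i=\|\bar z_i-c_{i+1}\|$. The first comparison point of $I_{i+1}$ is within distance $V_i$ of $\bar z_i$. Hence
\begin{equation}\label{eq:anchor}
P_1(z)\le2D+V_1,\qquad P_{i+1}(z)\le r_i+V_i+V_{i+1}.
\end{equation}

Let $z^\circ$ minimize $F_i$, where $i<M$. This function is $\ell$-strongly convex on $\cS^{I_i}$, the block has at least $L_i$ rounds, and the average of $z^\circ$ is $c_{i+1}$. Therefore
\[
F_i(z)-F_i(z^\circ)\ge\frac\ell2\sum_{t\in I_i}\|z_t-z_t^\circ\|^2\ge\frac\ell2L_ir_i^2 .
\]
Applying Lemma~\ref{lem:block} to $z^\circ$ now gives
\[
\sum_{t\in I_i}\big(f_t(\theta_t)-f_t(z_t)\big)\le C_1+C_1\sqrt{L_i}\,P_i(z)-\frac\ell2L_ir_i^2 .
\]
The last block satisfies the same inequality without the negative term. In Case~1, if the last block runs Algorithm~\ref{alg:steiner}, Theorem~\ref{thm:convex} gives this inequality with $\sqrt{L_M}=\lambda$ and an added term $X=\kappa G^2(2D+V^*)/\lambda$. Otherwise put $X=0$.

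Sum over the blocks, and use \eqref{eq:anchor}, $L_1=1$, $L_i\le\lambda^2$ and $L_{i+1}\le4L_i$:
\begin{align*}
\cR_d&\le X+C_1(M+2D+2\lambda V)+\sum_{i<M}\Big(2C_1\sqrt{L_i}\,r_i-\frac\ell2L_ir_i^2\Big)\\
&\le X+C_1(M+2D+2\lambda V)+2MC_1^2/\ell .
\end{align*}
In Case~1 we have $M\le j+1$. In Cases~2 and~3 we have $M\le j+1+\lambda^{-2}\sum_t\tau_t$. The last sum equals $T$ in Case~2 and is at most $1+V^*$ in Case~3.\hfill$\square$

\paragraph{Proof of Theorems~\ref{thm:exp} and~\ref{thm:upper}:}
The bounds are nondecreasing in $V^*$, so we may take $V^*$ to be the actual path length. Then $V^*\le2DT$. The greedy component gives $\cR_d\le C(1+V^*)$. If $V^*<1$ or $V>V^*/(2D)$, each claimed rate is at least a constant multiple of $1+V^*$, and we are done.

Assume therefore that $V^*\ge1$ and $V\le V^*/(2D)\le T$. Put $A=\kappa V^*\le3nV^*$. Interpreting division by zero as $\infty$, define
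\[
\lambda_1=\min\{A,\sqrt{A/V}\},\quad \lambda_2=\min\{\sqrt T,(T/V)^{1/3}\},\quad \lambda_3=\min\{\sqrt{V^*},(V^*/V)^{1/3}\}.
\]
These numbers are at least $1$, and
\[
A/\lambda_1\le1+\lambda_1V,\qquad T/\lambda_2^2\le1+\lambda_2V,\qquad V^*/\lambda_3^2\le1+\lambda_3V .
\]
Use Case~$i$ of Theorem~\ref{thm:restart} with the power of two $\lambda\in(\lambda_i/2,\lambda_i]$. The cost of Lemma~\ref{lem:mix} is at most $C\log2\lambda$, so
\[
\cR_d\le C(\log2\lambda_i+\lambda_iV).
\]
Choosing the smaller of $\lambda_1$ and $\lambda_2$ gives
\[
\cR_d\le C\Big(\min\{\log(6nV^*),\log2T\}+\min\{\sqrt{\kappa VV^*},T^{1/3}V^{2/3}\}\Big).
\]
Together with the greedy bound, this yields $\cR_d\le C\,\Gamma(\kappa)$. Choosing $\lambda_3$ yields $\cR_d\le C\,\Gamma^\circ$ in the same way.

For Theorem~\ref{thm:exp}, take the power of two $\lambda\in(\lambda_1/2,\lambda_1]$ and a net point $c$ within distance $1/\lambda$ of $z_1$. Theorem~\ref{thm:convex} and Lemma~\ref{lem:mix} give $\cR_d\le C(n\log2\lambda_1+\lambda_1V)$, which proves the claim.\hfill$\square$

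\paragraph{Proof of Theorem~\ref{thm:lower}:}
We use three constructions. They adapt, in order, the usual blocks of random signs \cite{ader}, the orthogonal gradients of \cite{abrt}, and the Bayesian argument of \cite{vovk}. The domains and scales are chosen to respect both path length bounds.

Below, $\xi_1,\xi_2,\dots$ are independent uniform signs, and unused coordinates are fixed at zero. The conditional mean of $y_t$ given the past minimizes the expected loss over all of $\bbR^n$. So in each round we may replace the learner's play by that mean.

\emph{Construction A: the path term.} For positive integers $k$, $m$ and $d\le n$, let $a=1/(2d\sqrt m)$ and $\cS=[-a,a]^d$. There are $k$ blocks, each consisting of $m$ passes through the coordinates $1,\dots,d$. In a round assigned to coordinate $i$, set $y_t=\xi_te_i$. Its conditional mean is $0$, and $\theta_t^*=ay_t$.

In each block, let $\Sigma_i$ be the sum of the $m$ signs assigned to coordinate $i$. The comparator in that block is a vertex $z$ of $\cS$ with $z^{(i)}\Sigma_i=a|\Sigma_i|$, where $z^{(i)}$ denotes its $i$th coordinate. H\"older's inequality gives $\bbE|\Sigma_i|\ge(\bbE\Sigma_i^2)^{3/2}(\bbE\Sigma_i^4)^{-1/2}\ge\sqrt{m/3}$. The expected regret of a block is thus at least
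\[
da\sqrt{m/3}-\tfrac12\,dm\cdot da^2=\frac1{2\sqrt3}-\frac18>\frac17 .
\]
After $kdm$ rounds, set $y_t=z_t=0$. These rounds have nonnegative regret. The comparison sequence has path length at most $2a\sqrt d\,k=k/\sqrt{dm}$. The minimizers have path length at most $2akdm=k\sqrt m$.

Now let $K=\min\{V^*,n^{1/4}\sqrt{VV^*},T^{1/3}V^{2/3}\}$, and suppose that $K\ge4$. Choose
\begin{equation}\label{eq:params}
k=\lfloor K/4\rfloor,\qquad N=\lceil k^2/V^2\rceil,\qquad d=\min\{n,N\},\qquad m=\lceil N/d\rceil .
\end{equation}
Then $N\le dm\le2N$. Since $k\le T/4$ and $k^3\le TV^2/64$, we get
\begin{equation}\label{eq:budget}
k/\sqrt{dm}\le V,\qquad kdm\le2k+2k^3/V^2\le T .
\end{equation}
If $m=1$, then $k\sqrt m\le V^*$. If $m>1$, then $d=n<N\le2k^2/V^2$, so $m\le4k^2/(nV^2)$ and $k\sqrt m\le2k^2/(\sqrt nV)\le V^*$. The instance is therefore admissible, and $\bbE\cR_d\ge\lfloor K/4\rfloor/7$.

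\emph{Construction B: the logarithm of the dimension.} Let $N=\min\{n,T,\lfloor e^{2V^*}\rfloor\}$, $a_t=1/(2t)$ and $\cS=\prod_{t\le N}[-a_t,a_t]\subset B$. The comparator is the fixed point $z=\sum_{s\le N}a_s\xi_se_s$. Set
\[
y_t=\xi_te_t+\sum_{s<t}a_s\xi_se_s\quad(t\le N),\qquad y_t=z\quad(t>N).
\]
For $t\le N$ we have $\theta_t^*=\sum_{s\le t}a_s\xi_se_s$. The minimizers thus travel $\sum_{t=2}^Na_t\le\frac12\log N\le V^*$.

In round $t\le N$, the learner's expected loss is at least $1/2$, while $f_t(z)=\frac12-a_t+\frac12\sum_{s=t}^Na_s^2$. Hence
\[
\bbE\cR_d\ge\sum_{t\le N}\Big(a_t-\frac t2a_t^2\Big)=\frac38\sum_{t\le N}\frac1t\ge\frac38\max\{1,\log(N+1)\}.
\]
This is at least $3/8$, and also at least $\frac3{16}\min\{1+V^*,\log2n,\log2T\}$.

\emph{Construction C: the logarithm of $V^*$.} Let $\cS=[-1,1]$ and $N=\lfloor V^*/2\rfloor$. Draw the fixed comparator $z$ uniformly from $\cS$. Given $z$, let $y_1,\dots,y_N$ be independent signs with mean $z$, and let $y_t=z$ afterwards. The minimizers travel at most $2N\le V^*$.

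The expected regret in round $t\le N$ equals $\frac12\bbE(\theta_t-z)^2$. The expected posterior variance of $z$ after $t-1$ observations is $2/(3(t+1))$. So
\[
\bbE\cR_d\ge\sum_{t\le N}\frac1{3(t+1)}\ge\frac13\big(\log(2+V^*)-2\big).
\]

\emph{Case 1.} Since $\log(2+nV^*)\le\log2n+\log(2+V^*)$, we have
\[
\Gamma(\sqrt n)\le K+\min\{1+V^*,\log2n,\log2T\}+\log(2+V^*).
\]
The best of the three constructions therefore gives $c_0\Gamma(\sqrt n)$. The bound $3/8$ from B covers the additive constants in A and C, including the case $K<4$.

\emph{Case 2.} Take $\cS=B$. Construction C, placed on the first axis, remains valid. The instance $y_t=z_t=\xi_1e_1$ has both path lengths zero and expected regret at least $1/2$.

Finally, let $K=\min\{V^*,(V^*)^{1/3}V^{2/3}\}$, and suppose that $K\ge4$. Use the data and comparators of Construction A with $d=1$, $k=\lfloor K/4\rfloor$ and $m=\lceil k^2/V^2\rceil$. The comparator travels at most $k/\sqrt m\le V$. Now $\theta_t^*=y_t$, so the minimizers travel at most $2km\le2k+2k^3/V^2\le V^*$. This also shows that $km\le T$. The expected regret is at least $k/7$. The best of these three instances gives $c_0\Gamma^\circ$.\hfill$\square$

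\paragraph{Proof of Proposition~\ref{prop:grad}:}
We combine Construction A with a resisting oracle in the sense of \cite{ny}. Let $K=\min\{\sqrt{nVV^*},T^{1/3}V^{2/3}\}\le T$. If $K<4$, take $f_t(x)=\|x\|^2$ and $z_t=0$. Otherwise choose the parameters by \eqref{eq:params}, so that \eqref{eq:budget} holds. Use the blocks, signs and comparators of Construction A, with $a=1/(20d\sqrt m)$.

In a round assigned to coordinate $i$, put $\sigma_t=-\xi_t$ if $|\theta_t^{(i)}|\le2a$, and $\sigma_t=\operatorname{sign}\theta_t^{(i)}$ otherwise. Give the learner the value and gradient at $\theta_t$ of
\[
q_t(x)=\|x\|^2+\sigma_tx^{(i)} .
\]
Thus $\theta_t$ depends only on the earlier signs. When a pass through the coordinates ends, define $p\in B$ by $p^{(i)}=-3a\sigma_t$, where $t$ is the round of that pass assigned to $i$. For each round of the pass, let
\[
f_t(x)=\max\big\{q_t(x),\ q_t(p)+\tfrac12\|x-p\|^2\big\}.
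\]
This function is $1$-strongly convex, has subgradients of norm at most $3$ on $B$, and is minimized at $p$.

Since $\frac12\|x-p\|^2\le\|x\|^2+\|p\|^2$, the first branch exceeds the second by at least
\[
\sigma_t\big(x^{(i)}-p^{(i)}\big)-2\|p\|^2=\sigma_tx^{(i)}+3a-18a^2d .
\]
This is positive whenever $\sigma_tx^{(i)}\ge-2a$, which holds at both $\theta_t$ and $z_t$. So $f_t=q_t$ near these two points, and the feedback given was correct for $f_t$. As the learner is deterministic, it makes the same plays when these losses are fixed in advance.

If $|\theta_t^{(i)}|>2a$, then $\sigma_t(\theta_t^{(i)}-z_t^{(i)})\ge a\ge\xi_tz_t^{(i)}$. Hence, in every round,
\[
f_t(\theta_t)-f_t(z_t)\ge\xi_tz_t^{(i)}-a^2d-\xi_t\,\theta_t^{(i)}\,\mathbf 1\{|\theta_t^{(i)}|\le2a\}.
\]
The last term has mean zero. Each block therefore has expected regret at least $da\sqrt{m/3}-a^2d^2m>1/40$, and some choice of signs gives total regret at least $k/40$. In the remaining rounds use $f_t(x)=\|x\|^2$ and $z_t=0$.

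The comparator travels at most $k/\sqrt{dm}\le V$. The minimizer changes at most once per pass, so it travels at most $6a\sqrt d\,km\le k\sqrt{m/d}$. If $m=1$, this is at most $V\le V^*$ by \eqref{eq:budget}. If $m>1$, then $d=n$ and $m\le4k^2/(nV^2)$, so it is at most $2k^2/(nV)\le V^*$.\hfill$\square$

\end{document}
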